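\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[textwidth=16cm,textheight=23.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\begin{document}

\title{Mean-field equilibria with non-linear jump impact\\ need not be limits of finite-player games}
\author{Claude}
\date{Autonomous unpublished manuscript}
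\maketitle

\begin{abstract}
We study the finite-player approximation of the mean-field games with singular controls and state-dependent jump impact introduced by Denkert and Horst. Within their assumptions we construct a game with smooth coefficients that has a strict mean-field equilibrium in which everybody acts, although inaction is strictly dominant for every finite number of players. We determine the exponential moment needed to exclude this effect. Suppose that drift and volatility are Lipschitz continuous in the $q$-Wasserstein distance, $1\le q\le2$, and that the impact has one-sided Lipschitz constant $L$. Then every equilibrium whose total control has a finite exponential moment of order $qL$ is a limit of approximate open-loop Nash equilibria, and for $L>0$ no smaller order suffices. Below this order, independent copies of the equilibrium control may fail to be approximately Nash even if the equilibrium is unique. For $q=2$, equilibria that no finite population can approach also occur under uniformly elliptic noise. On the other hand, at least one equilibrium can always be approximated.
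\end{abstract}

\section{Introduction}

Mean-field games (MFGs) describe the interaction of many small players through the problem of one representative player \cite{HMC,LL}. Their usual justification is that a mean-field equilibrium is the limit of approximate Nash equilibria of games with finitely many players. For regular controls this holds in great generality. Lacker \cite[Theorem 2.11]{Lacker} proved it for every equilibrium, without convexity, uniqueness or non-degeneracy assumptions, for dynamics that are Lipschitz continuous uniformly in the action. For singular controls that enter the dynamics additively, approximate equilibria were constructed in, e.g., \cite{GuoXu,CDGL,CGL}.

Extending \cite{FuHorst}, Denkert and Horst \cite{DH} proved the existence of equilibria in MFGs where the impact of a singular control depends on the state. In the $N$-player version of their model, player $i$ chooses a non-decreasing process $\xi^i$, and the states follow the Marcus-type dynamics
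\begin{equation}\label{eq:N}
 dX^i_t=b(t,\mu^N_t,X^i_t,\xi^i_t)\,dt+\sigma(t,\mu^N_t,X^i_t,\xi^i_t)\,dW^i_t+\gamma(t,X^i_{t-},\xi^i_{t-})\diamond d\xi^i_t,
 \qquad \mu^N:=\frac1N\sum_{j=1}^N\delta_{(X^j,\xi^j)}.
\end{equation}
The coefficients are globally Lipschitz continuous, $\gamma$ is bounded, and the terminal reward penalises $|\xi^i_T|^p$ for some $p>2$. The relation between this game and the MFG is left open in \cite[Section 5]{DH}.

We show that the existence theorem of \cite{DH} cannot be complemented by the usual approximation theorem, and we identify the condition that is missing. The obstruction comes from the non-linear impact. If $\gamma$ expands distances at rate $L$, then a player who exerts the total amount of control $\|\xi_T\|$ can magnify a small displacement of her state by the factor $e^{L\|\xi_T\|}$. A polynomial penalty does not make this factor integrable. In a continuum, ever smaller groups of players can therefore react to ever smaller displacements, and a cascade can run without a first mover. No finite population can do this.

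Our results hold under the assumptions of \cite{DH}. Let $b$ and $\sigma$ be Lipschitz continuous in the $q$-Wasserstein distance, where $q\in[1,2]$, and let $L$ be a one-sided Lipschitz constant of $\gamma$.

We first prove that an equilibrium is a limit of approximate open-loop Nash equilibria whenever
\begin{equation}\label{eq:exp}
 \E\big[e^{qL\|\xi_T\|}\big]<\infty .
\end{equation}
This covers all equilibria if the impact is state-independent or non-expansive. We also deduce that every game has at least one equilibrium that can be approximated.

We then show that for $L>0$ the order $qL$ cannot be lowered. For every $\lambda<qL$ we construct a game with a strict equilibrium that has an exponential moment of order $\lambda$ and in which every player acts and earns $1$. In each $N$-player version, inaction is strictly dominant and nobody can earn more than $0$. In a variant of this game the equilibrium is unique, but independent copies of the equilibrium control are not approximately Nash. For $q=1$ both games have smooth coefficients.

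The noise in these two games is degenerate. Our last result shows that for $q=2$ ellipticity is no remedy. We construct a game with uniformly elliptic, measure-independent volatility and a strict equilibrium from which the empirical distribution stays away, with probability tending to one, whatever the players do.

Earlier negative results on the finite-player limit are of a different kind. Nutz et al.\ \cite{NST} exhibit equilibria that are not limits of \emph{exact} Nash equilibria. Closest to our work is the example of Campi and Fischer \cite[Section 7]{CF}, where the strategies induced by a mean-field equilibrium are not approximately Nash. It relies on the discontinuity created by an absorbing boundary and on the absence of noise. Our coefficients are continuous, and two of our examples rule out all strategies, optimal or not.

Behind the first two examples is a McKean--Vlasov equation with more than one solution. Such equations go back to Scheutzow \cite{Scheutzow}, whose coefficients are locally Lipschitz continuous; recent examples are based on H\"older volatilities \cite{BNP} and on heavy-tailed stable noise \cite{ElJ}. Here the coefficients are globally Lipschitz continuous, and the heavy tail is the players' optimal choice. Exponential moments are a familiar \emph{sufficient} condition for propagation of chaos; see \cite{BCC} and, in particular, Cass and Lyons \cite{CL}, who consider particles that interact through their drift and are driven by independent rough paths. To reach the critical order in \eqref{eq:exp} in the presence of a state- and measure-dependent volatility and of a deviating player, we estimate moments of order $n$ on a short time interval and let $n\to\infty$. This idea is borrowed from Yudovich \cite{Yudovich}.

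Section~\ref{sec:game} introduces the games and states the main results. Section~\ref{sec:pos} proves the approximation theorem, and Section~\ref{sec:neg} constructs the examples. Section~\ref{sec:concl} lists some open questions. A continuity lemma for the rewards is proved in the appendix.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and $\|\xi\|:=\sum_k|\xi_k|$ for $\xi\in\R^l$. The $q$-Wasserstein distance is $\cW_q$, the set $\cP_2(E)$ of square-integrable laws on $E$ carries the metric $\cW_2$, and $|m|_2:=\cW_2(m,\delta_0)$. As in \cite{DH}, $D^0$ is the space of c\`adl\`ag paths in $\R^d\times\R^l$ on $[0,T]$ that may jump at time $0$. We metrise its weak $M_1$-topology by the product of the scalar $M_1$-metrics \cite[Chapter 12]{Whitt}; this metric is dominated by the uniform distance. Convergence in $\cP_2(D^0)$ implies convergence of the marginals $\mu_t$ for $t=T$ and for almost every $t$. The standard normal distribution function is $\Phi$. Constants $C$ may change from line to line and never depend on $N$.

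\section{The mean-field game and its finite-player version}\label{sec:game}

In this section we recall the model of \cite{DH}, introduce its $N$-player version and state our results.

\subsection{The MFG}

Consider a filtered probability space that satisfies the usual conditions and carries a Brownian motion $W$. A \emph{control} is an adapted, c\`adl\`ag, componentwise non-decreasing process $\xi$ in $\R^l$ with $\xi_{0-}=0$ and $\E|\xi_T|^2<\infty$. A \emph{flow} is an adapted c\`adl\`ag process $m$ in $\cP_2(\R^d\times\R^l)$. The associated state solves
\begin{equation}\label{eq:state}
 dX_t=b(t,m_t,X_t,\xi_t)\,dt+\sigma(t,m_t,X_t,\xi_t)\,dW_t+\gamma(t,X_{t-},\xi_{t-})\diamond d\xi_t,\qquad X_{0-}=x_{0-}\in\R^d.
\end{equation}
The symbol $\diamond$ means that $\gamma$ is integrated against the continuous part $\xi^c$ in the usual way, while a jump of $\xi$ at time $t$ moves the state from $X_{t-}$ to the endpoint $y_1$ of
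\begin{equation}\label{eq:ode}
 dy_u=\gamma(t,y_u,\zeta_u)\,d\zeta_u,\qquad u\in[0,1],\qquad y_0=X_{t-},
\end{equation}
where $\zeta$ is the segment from $\xi_{t-}$ to $\xi_t$. The payoff is
\[
 \Pi(m,X,\xi):=g(m_T,X_T,\xi_T)+\int_0^Tf(t,m_t,X_t,\xi_t)\,dt-\int_0^Tc(t,X_t,\xi_t)\,d\xi^c_t-\sum_{t\in[0,T]}C_{D^0}(t,X_{t-},\xi_{t-},\xi_t).
\]
Here $C_{D^0}$ is the minimum of $\int_0^1c(t,y_u,\zeta_u)\,d\zeta_u$ over all continuous non-decreasing paths $\zeta$ from $\xi_{t-}$ to $\xi_t$, with $y$ given by \eqref{eq:ode}. The following assumptions are those of \cite{DH}.\footnote{In \cite{DH} the additive constant in the upper bound on $g$ equals $C'$. This can be arranged by subtracting a constant from $g$.}

\begin{assumption}\label{A}
The functions $b,\sigma,\gamma$ are continuous in $t$ and, uniformly in $t$, Lipschitz continuous in their other arguments. The function $\gamma$ is bounded. For every starting point and every continuous non-decreasing $\zeta$, each component of the solution to \eqref{eq:ode} is monotone.
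\end{assumption}

\begin{assumption}\label{B}
The endpoint of \eqref{eq:ode} depends on the continuous non-decreasing path $\zeta$ only through $\zeta_0$ and $\zeta_1$.
\end{assumption}

\begin{assumption}\label{C}
The functions $f,g,c$ are continuous. There are $p>2$ and $C,C'>0$ such that $|f|\le C(1+|m|_2^2+|x|^2+|\xi|^2)$, $|c|\le C(1+|x|+|\xi|)$ and
\[
 -C\big(1+|m|_2^2+|x|^2+|\xi|^p\big)\le g(m,x,\xi)\le C+C'\big(|m|_2^2+|x|^2-|\xi|^p\big).
\]
\end{assumption}

Under these assumptions \eqref{eq:state} and \eqref{eq:N} have unique strong solutions. Indeed, for a continuous path $M$ the equation $X=M+\int\gamma\diamond d\xi$ becomes a Lipschitz ODE once the jumps of $\xi$ are filled in. By Gronwall's lemma the map $M\mapsto X$ is Lipschitz continuous in the uniform norm on $[0,t]$, with constant $e^{C\|\xi_t\|}$. The resulting equation for $M$ has functional Lipschitz coefficients, so it has a unique solution by \cite[Theorem V.7]{Protter}.

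For $\tilde\mu\in\cP_2(D^0)$ let $\cA(\tilde\mu)$ be the set of laws of all pairs $(X,\xi)$ that solve \eqref{eq:state} with $m_t=\tilde\mu_t$ on some probability space. We set
\[
 J(\tilde\mu,\mu):=\E^\mu\big[\Pi(\tilde\mu,X,\xi)\big],\qquad V(\tilde\mu):=\sup_{\mu\in\cA(\tilde\mu)}J(\tilde\mu,\mu).
\]

\begin{definition}
A law $\mu\in\cP_2(D^0)$ is \emph{consistent} if $\mu\in\cA(\mu)$. It is an \emph{equilibrium} if in addition $J(\mu,\mu)=V(\mu)$. An equilibrium is \emph{strict} if it is the only maximiser of $J(\mu,\cdot)$ in $\cA(\mu)$.
\end{definition}

In the \emph{$n$-bounded velocity game} only $n$-Lipschitz controls with $\xi_0=0$ are allowed. We use the following results.

\begin{theorem}[{\cite[Section 4, Lemmas 3.8 and 3.9, Theorem 3.10]{DH}}]\label{thm:DH}
Let Assumptions \ref{A}--\ref{C} hold.
\begin{enumerate}[label=(\roman*)]
\item Each $n$-bounded velocity game has an equilibrium $\mu^n$. Every such sequence $(\mu^n)_n$ is relatively compact in $\cP_2(D^0)$, and its accumulation points are equilibria.
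\item For every $\tilde\mu$, the supremum defining $V(\tilde\mu)$ can be restricted to controls of bounded velocity.
\end{enumerate}
\end{theorem}

\subsection{The $N$-player game}

A \emph{profile} consists of $N$ controls on a filtered probability space on which $(W^1,\dots,W^N)$ is a Brownian motion. The states solve \eqref{eq:N} with $X^i_{0-}=x_{0-}$, and player $i$ receives
\[
 J^i:=\E\big[\Pi(\mu^N,X^i,\xi^i)\big].
\]
A \emph{deviation} of player $i$ is another profile, possibly on another space, in which $(W^1,\dots,W^N,(\xi^j)_{j\ne i})$ has the same law. A deviating player may thus observe everything and randomise. The \emph{Nash gap} of a profile is the supremum of the gains in $J^i$ over all players $i$ and all their deviations.

\begin{definition}
An equilibrium $\mu$ is \emph{approximable} if there are $N$-player profiles whose Nash gaps tend to zero and for which $\mu^N\to\mu$ in $\cP_2(D^0)$ in probability. If $\mu$ is consistent and $(X,\xi,W)$ solves \eqref{eq:state} with flow $\mu$ and $(X,\xi)\sim\mu$, then we call the profile made up of $N$ independent copies of $(\xi,W)$ an \emph{induced profile}.
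\end{definition}

\begin{remark}
Our positive results concern open-loop deviations. Statements about \emph{all} profiles do not depend on the notion of strategy, because the outcome of closed-loop or correlated strategies is again a profile.
\end{remark}

\subsection{Main results}

The answer to the approximation problem depends on two parameters of the dynamics.

\begin{definition}
Let $q\in[1,2]$ and $L\ge0$. A game is \emph{of class $(q,L)$} if it satisfies Assumptions \ref{A}--\ref{C}, if $b$ and $\sigma$ are uniformly Lipschitz continuous in $m$ with respect to $\cW_q$, and if each column $\gamma_k$ of $\gamma$ satisfies
\[
 \big\langle x-x',\gamma_k(t,x,\xi)-\gamma_k(t,x',\xi)\big\rangle\le L|x-x'|^2\qquad\text{for all }t,x,x',\xi .
\]
\end{definition}

Every game that satisfies Assumptions \ref{A}--\ref{C} is of class $(2,L)$ for some $L$. If $\gamma$ does not depend on $x$, then we may take $L=0$. Our first result is proved in Section~\ref{sec:pos}.

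\begin{theorem}\label{thm:pos}
Consider a game of class $(q,L)$.
\begin{enumerate}[label=(\roman*)]
\item Every equilibrium $\mu$ with $\E^\mu[e^{qL\|\xi_T\|}]<\infty$ is approximable by its induced profiles.
\item Every accumulation point of a sequence of $n$-bounded velocity equilibria is approximable. In particular, an approximable equilibrium exists.
\end{enumerate}
\end{theorem}

The next theorem, proved in Section~\ref{sec:deg}, shows that the order $qL$ is optimal.

\begin{theorem}\label{thm:neg}
Let $q\in[1,2]$, $L>0$ and $\lambda<qL$, and let $p\ge4$ be an even integer. There are two games of class $(q,L)$ with $d=2$, $l=1$ and $c=0$ that have the following properties.
\begin{enumerate}[label=(\roman*)]
\item The first game has a strict equilibrium $\mu^*$ with $\E^{\mu^*}[e^{\lambda\xi_T}]<\infty$, with $\xi_T\ge3/L$ a.s.\ and with $J(\mu^*,\mu^*)=1$. For every $N$ and every profile,
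\[
 J^i=-\E\big[(L\xi^i_T)^p\big]\quad\text{for all }i,\qquad\text{and}\qquad\cW_2(\mu^N_T,\mu^*_T)\ge2\quad\text{a.s.}
\]
\item The second game has exactly one equilibrium $\mu^0$. It is strict and $\E^{\mu^0}[e^{\lambda\xi_T}]<\infty$. Its induced profiles have Nash gap at least $1$ for all large $N$, and $\P(\cW_2(\mu^N_T,\mu^0_T)\ge1)\to1$.
\end{enumerate}
If $q=1$, then all coefficients are smooth functions of $(t,x,\xi)$ and of the integrals of two smooth Lipschitz functions against $m$.
\end{theorem}

Hence, for $L>0$, an exponential moment of order $\lambda$ guarantees approximability throughout the class $(q,L)$ \emph{if and only if} $\lambda\ge qL$. Raising the power $p$ of the penalty does not help. The equilibrium in part (ii) is approximable by Theorem~\ref{thm:pos}(ii), but not by the standard construction. Our last result, proved in Section~\ref{sec:ell}, concerns non-degenerate noise.

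\begin{theorem}\label{thm:ell}
There is a game that satisfies Assumptions \ref{A}--\ref{C}, with $d=3$, $l=1$ and a smooth volatility $\sigma=\sigma(x)$ with $\sigma\sigma^\top\ge\mathrm{Id}$, and that has a strict equilibrium $\mu^*$ such that, for some $\delta>0$,
\[
 \lim_{N\to\infty}\ \sup_{\text{profiles}}\ \P\big(\cW_2(\mu^N_T,\mu^*_T)<\delta\big)=0 .
\]
\end{theorem}

\section{Approximation under an exponential moment}\label{sec:pos}

Throughout this section the game is of class $(q,L)$. We first study how the state and the reward of one player depend on the flow. We then close the loop in the $N$-player system.

\subsection{Stability of states and rewards}

Since $\gamma$ is bounded, the Burkholder--Davis--Gundy inequality and Gronwall's lemma give, for $a\in\{2,p\}$,
\begin{equation}\label{eq:mom}
 \E\sup_{s\le t}|X_s|^a\le C\Big(1+\E|\xi_T|^a+\E\int_0^t|m_s|_2^a\,ds\Big).
\end{equation}
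Averaging over the players of a profile and applying Gronwall's lemma again, we obtain
\begin{equation}\label{eq:momN}
 \E\sup_t|\mu^N_t|_2^a\le\frac1N\sum_j\E\sup_t|(X^j_t,\xi^j_t)|^a\le C\Big(1+\frac1N\sum_j\E|\xi^j_T|^a\Big).
\end{equation}
The cost of a control is at most $C(1+\sup_t|X_t|+|\xi_T|)|\xi_T|$ in absolute value. Hence
\begin{equation}\label{eq:coerc}
 \E\,\Pi(m,X,\xi)\le C\Big(1+\E\sup_t|m_t|_2^2+\E|\xi_T|^2\Big)-C'\,\E|\xi_T|^p .
\end{equation}
In particular $V$ is finite, and $\E^\mu|\xi_T|^p<\infty$ in every equilibrium $\mu$.

The next lemma shows that discounting by $e^{-L\|\xi\|}$ removes the effect of the impact on the distance between two solutions.

\begin{lemma}\label{lem:ito}
Let $X$ and $\bar X$ solve \eqref{eq:state} with the same $(\xi,W)$ and with flows $m$ and $\bar m$. Set
\[
 \rho_t:=\cW_q(m_t,\bar m_t),\qquad D_t:=e^{-L\|\xi_t\|}|X_t-\bar X_t| .
\]
Then $D_0=0$. There is a constant $C_1>0$, depending only on $b$ and $\sigma$, such that for every even $n\ge2$ the process
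\[
 D_t^n-C_1n^2\int_0^tD_s^{n-2}\big(D_s^2+\rho_s^2\big)\,ds
\]
is the sum of a continuous local martingale and a non-increasing process.
\end{lemma}

\begin{proof}
Let $\Delta:=X-\bar X$. Both states make the same jump at time $0$, so $D_0=0$. Two solutions of \eqref{eq:ode} driven by the same $\zeta$ satisfy $d|y-\bar y|^2\le2L|y-\bar y|^2\,d\|\zeta\|$. Therefore $|\Delta_t|\le e^{L\|\xi_t-\xi_{t-}\|}|\Delta_{t-}|$, and $D$ has no upward jumps.

We apply It\^o's formula to $e^{-nL\|\xi\|}|\Delta|^n$. The coefficient of the $k$-th component of $d\xi^c$ is
\[
 ne^{-nL\|\xi\|}|\Delta|^{n-2}\Big(\big\langle\Delta,\gamma_k(t,X,\xi)-\gamma_k(t,\bar X,\xi)\big\rangle-L|\Delta|^2\Big)\le0 .
\]
The coefficient of $dt$ is at most
\[
 Ce^{-nL\|\xi\|}\Big(n|\Delta|^{n-1}(|\Delta|+\rho)+n^2|\Delta|^{n-2}(|\Delta|+\rho)^2\Big)\le C_1n^2D^{n-2}(D^2+\rho^2).\qedhere
\]
\end{proof}

If the flows are already known to converge, then no exponential moment is needed. This is the content of the following lemma, which is proved in Appendix~\ref{app}.

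\begin{lemma}\label{lem:reward}
Let $\mu\in\cP_2(D^0)$. For each $N$ let $X^N$ solve \eqref{eq:state} with a flow $m^N$ and a control $\xi^N$. Let $\bar X^N$ be the state for the same control and Brownian motion and the flow $\mu$. Assume that
\[
 \sup_N\E\Big[\sup_t|m^N_t|_2^p+|\xi^N_T|^p\Big]<\infty,
\]
and that $\cW_2(m^N_t,\mu_t)\to0$ in probability for $t=T$ and for almost every $t$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\E\sup_t|X^N_t-\bar X^N_t|^2\to0$;
\item if $(|\xi^N_T|^p)_N$ is uniformly integrable, then $\Pi(m^N,X^N,\xi^N)-\Pi(\mu,\bar X^N,\xi^N)\to0$ in $L^1$;
\item $\limsup_N\E\,\Pi(m^N,X^N,\xi^N)\le V(\mu)$.
\end{enumerate}
\end{lemma}

\subsection{Propagation of chaos at the critical order}

We now fix a consistent law $\mu$ such that
\begin{equation}\label{eq:Lambda}
 \E^\mu|\xi_T|^p<\infty\qquad\text{and}\qquad\Lambda:=\E^\mu\big[e^{qL\|\xi_T\|}\big]<\infty .
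\end{equation}
This condition leaves no room to separate the two factors in $|X-\bar X|=e^{L\|\xi\|}D$ by H\"older's inequality. We show instead that $D$ stays below a deterministic barrier for all but a very small fraction of the players.

\begin{proposition}\label{prop:chaos}
For each $N$ consider a deviation of player $1$ from the profile induced by $\mu$, and assume that $\sup_N\E|\xi^1_T|^p<\infty$. Then $\cW_2(\mu^N_t,\mu_t)\to0$ in probability for every $t\in[0,T]$.
\end{proposition}

\begin{proof}
For $j\ge2$ let $\bar X^j$ solve \eqref{eq:state} with $(\xi^j,W^j)$ and the flow $\mu$. The pairs $(\bar X^j,\xi^j)$ are independent with law $\mu$. Let $D^j$ be the process of Lemma~\ref{lem:ito} for $X^j$ and $\bar X^j$. With all sums running over $j\ge2$, we set
\[
 r_t:=\Big(\frac1N\sum_j|X^j_t-\bar X^j_t|^q\Big)^{1/q},\qquad
 \epsilon_t:=\cW_q\Big(\frac1N\delta_{(X^1_t,\xi^1_t)}+\frac1N\sum_j\delta_{(\bar X^j_t,\xi^j_t)},\ \mu_t\Big).
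\]
Then $\rho_t:=\cW_q(\mu^N_t,\mu_t)\le r_t+\epsilon_t$. By \eqref{eq:mom} and \eqref{eq:momN}, the suprema of all states are bounded in $L^p$. The law of large numbers thus gives $\epsilon_t\to0$ in probability for each $t$, and $\E\int_0^T\epsilon_t^2\,dt\to0$. By the same moment bound, convergence in $\cW_q$ implies convergence in $\cW_2$. It remains to prove that $r_t\to0$ in probability.

We define constants $\delta\in(0,1)$, $M>1$, $\eta$ and $K$ by
\[
 \delta^q=\frac1{4\Lambda},\qquad M^{1-q/p}=e^{q+1},\qquad\eta=\frac\delta M,\qquad K=C_1\Big(1+\frac2{\eta^2}\Big).
\]
We claim that if $r_s\to0$ in probability, then $\sup_{[s,s']}r\to0$ in probability, where $s':=(s+\frac1{2K})\wedge T$. Since $r_0=0$, finitely many applications of the claim finish the proof.

\textbf{Step 1. \emph{Few players cross the barrier.}} Fix an even $n\ge2$, and let
\[
 h(t):=e^{-n+Kn(t-s)}\in[e^{-n},e^{-n/2}],\qquad G^j_t:=\frac{D^j_t}{h(t)},\qquad t\in[s,s'].
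\]
We introduce the stopping times and events
\[
 \theta:=\inf\{t\ge s:r_t>h(t)\}\wedge s',\qquad\theta_j:=\inf\{t\ge s:G^j_t>\delta\},\qquad B_j:=\{G^j_s>\eta\}\cup\{\theta_j\le\theta\}.
\]
On $[s,\theta\wedge\theta_j)$ we have $G^j\le1$ and $\rho^2/h^2\le2+2e^{2n}\epsilon^2$. By Lemma~\ref{lem:ito} and the choice of $K$, the drift of $(G^j)^n$ on this interval is at most
\begin{align*}
 &-Kn^2(G^j)^n+C_1n^2(G^j)^{n-2}\big((G^j)^2+2+2e^{2n}\epsilon^2\big)\\
 &\qquad\le2C_1n^2\Big[(G^j)^{n-2}\Big(1-\frac{(G^j)^2}{\eta^2}\Big)+e^{2n}\epsilon^2\Big]
 \le2C_1n^2\big[\eta^{n-2}+e^{2n}\epsilon^2\big].
\end{align*}
Right-continuity gives $G^j_{\theta_j}\ge\delta$ on $\{\theta_j\le\theta\}$. By optional stopping and Fatou's lemma,
\[
 \delta^n\,\P\big(G^j_s\le\eta,\ \theta_j\le\theta\big)\le\eta^n+2C_1n^2\Big(T\eta^{n-2}+e^{2n}\,\E\int_0^T\epsilon_t^2\,dt\Big).
\]
The fraction of players with $G^j_s>\eta$ is at most $1\wedge(e^nr_s/\eta)^q$, which tends to zero in $L^1$. Consequently, with $C$ independent of $n$,
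\begin{equation}\label{eq:bad}
 \limsup_{N\to\infty}\frac1N\sum_j\P(B_j)\le Cn^2M^{-n}.
\end{equation}

\textbf{Step 2. \emph{The population stays below the barrier.}} Outside $B_j$ we have $|X^j_t-\bar X^j_t|\le\delta h(t)e^{L\|\xi^j_T\|}$ for $t\in[s,\theta]$. For these $t$ it follows that
\[
 r_t^q\le\frac{h(t)^q}{4\Lambda}\cdot\frac1N\sum_je^{qL\|\xi^j_T\|}+R_N,\qquad R_N:=\frac1N\sum_j\1_{B_j}\sup_{u\le T}|X^j_u-\bar X^j_u|^q .
\]
By the law of large numbers, the first term is at most $h(t)^q/2$ with probability tending to one. H\"older's inequality, the $L^p$-bounds and \eqref{eq:bad} give
\[
 \limsup_N\E R_N\le C\big(n^2M^{-n}\big)^{1-q/p}\le Cn^2e^{-(q+1)n}.
\]
By Markov's inequality, $\limsup_N\P(R_N\ge e^{-qn}/2)\le Cn^2e^{-n}$. Outside these two exceptional events we have $r<h$ on $[s,\theta]$. This forces $\theta=s'$, because otherwise $r_\theta\ge h(\theta)$. Thus
\[
 \limsup_N\P\Big(\sup_{[s,s']}r>e^{-n/2}\Big)\le Cn^2e^{-n}.
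\]
Since $s'$ does not depend on $n$, the claim follows by letting $n\to\infty$.
\end{proof}

\begin{proposition}\label{prop:gap}
Let $\mu$ be consistent and satisfy \eqref{eq:Lambda}. Under its induced profiles, $\mu^N\to\mu$ in $\cP_2(D^0)$ in probability, and the upper limit of the Nash gaps is at most $V(\mu)-J(\mu,\mu)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:chaos} and \eqref{eq:momN}, Lemma~\ref{lem:reward} applies to player $1$ of the induced profile, with $m^N=\mu^N$. Define $\bar X^j$ as above, now for all $j\ge1$. Part (i) of the lemma and exchangeability give $\frac1N\sum_j\E\sup_t|X^j_t-\bar X^j_t|^2\to0$. The law of large numbers for the pairs $(\bar X^j,\xi^j)$ then yields $\mu^N\to\mu$. Part (ii) gives $J^1\to J(\mu,\mu)$.

By symmetry it suffices to consider profitable deviations of player $1$. Their rewards are bounded from below, so \eqref{eq:momN} and \eqref{eq:coerc} show that $\E|\xi^1_T|^p$ is bounded uniformly in $N$. By Proposition~\ref{prop:chaos} and Lemma~\ref{lem:reward}(iii), the upper limit of the rewards along any sequence of such deviations is at most $V(\mu)$.
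\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Part (i) is a special case of Proposition~\ref{prop:gap}.

For part (ii), let $\mu^n\to\mu$ along a subsequence. By Theorem~\ref{thm:DH}(i), $\mu$ is an equilibrium. The deterministic flows $\mu^n$ satisfy the conditions of Lemma~\ref{lem:reward}. Comparing with the zero control in \eqref{eq:coerc}, we see that nearly optimal responses to $\mu^n$ have bounded $p$-th moments. Part (iii) of the lemma therefore gives $\limsup_nV(\mu^n)\le V(\mu)$.

A fixed control of bounded velocity is allowed in the $n$-bounded velocity game for all large $n$. Part (ii) of the lemma and Theorem~\ref{thm:DH}(ii) thus give $\liminf_nJ(\mu^n,\mu^n)\ge V(\mu)$. Hence $V(\mu^n)-J(\mu^n,\mu^n)\to0$.

Each $\mu^n$ is consistent, and $\xi_T$ is bounded under $\mu^n$. So Proposition~\ref{prop:gap} applies to each $\mu^n$. The profiles induced by $\mu^{n(N)}$ approximate $\mu$ if $n(N)\to\infty$ sufficiently slowly.
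\end{proof}

\section{Equilibria without a finite-player counterpart}\label{sec:neg}

In this section we prove Theorems~\ref{thm:neg} and~\ref{thm:ell}. In all examples $T=2$, $x_{0-}=0$ and $l=1$, and $\gamma$ does not depend on $\xi$. Assumption~\ref{B} then holds automatically.

\subsection{The degenerate case}\label{sec:deg}

It suffices to treat $L=1$; the general case follows upon replacing $\xi$ by $L\xi$. We choose $\kappa>1$ with $\lambda<q(1-1/\kappa)$ and set $\alpha:=q(\kappa-1)$.

\subsubsection{The dynamics}

The state is $x=(z,y)$. Let $w$ be a smooth function on $[0,2]$ that vanishes on $[\frac12,2]$ and satisfies $\int w^2\,dt=1$. Let $\varphi$ be smooth and non-decreasing, with $\varphi=0$ on $(-\infty,1]$ and $\varphi=1$ on $[2,\infty)$. We define
\[
 I(m):=\Big(\int\varphi(y)^q\,dm\Big)^{1/q},\qquad\psi(m):=\Big|\tanh\int z\,dm\Big|^{2/q}.
\]
Both functions are Lipschitz continuous for $\cW_q$, the first by Minkowski's inequality and the second because $2/q\ge1$. With $\eta=0$ in the first game and $\eta=1$ in the second, the dynamics are
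\begin{equation}\label{eq:ex}
\begin{aligned}
 dZ_t&=\tfrac12w(t)^2Z_t\,dt+w(t)\sqrt{1+Z_t^2}\,dW_t,\\
 dY_t&=dB_t+\tanh(Y_{t-})\diamond d\xi_t,\qquad B_t:=\int_0^t\big(\kappa I(m_s)+\eta\psi(m_s)\big)\,ds .
\end{aligned}
\end{equation}
They satisfy the requirements of the class $(q,1)$. The process $Y$ is non-negative and non-decreasing, and a jump of the control of size $a$ multiplies $\sinh Y$ by $e^a$.

The first component assigns a type to each player. We have $Z_t=\sinh(\int_0^tw\,dW)$. Thus $Z$ is constant after time $\frac12$, its law is symmetric, and $\arsinh Z_1$ is standard normal. Let
\[
 u(z):=\Phi(-\arsinh z)^{1/\alpha},\qquad a(z):=3+\kappa\log\frac1{u(z)},\qquad U:=u(Z_1),\qquad A:=a(Z_1).
\]
Then $\P(U\le v)=v^\alpha$ for $v\in[0,1]$, and $A-3$ is exponentially distributed with rate $\alpha/\kappa=q(1-1/\kappa)>\lambda$. In both games the equilibrium control will be
\[
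 \xi^*_t:=A\,\1_{\{t\ge1+U\}}.
\]
It has an exponential moment of order $\lambda$. Early movers are rare and make large jumps; indeed $e^AU^\kappa=e^3$.

The next two lemmas show that $Y$ can leave zero in a continuum of players with unbounded controls, but not in a finite population.

\begin{lemma}\label{lem:zero}
\begin{enumerate}[label=(\roman*)]
\item If $\mu$ is consistent and $\xi_T$ is bounded under $\mu$, then $Y\equiv0$ under $\mu$.
\item If $\eta=0$, then $Y^i\equiv0$ for all players of every profile.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\ge0$ we have $\tanh y\le y$ and $\varphi(y)\le y$. Hence $\varphi(Y_t)\le Y_t\le e^{\xi_T}B_t$. Let $R$ be a bound on $\xi_T$ in case (i), and let $R:=\max_i\xi^i_T$ in case (ii). In case (i) we have $\psi(\mu_t)=0$ by symmetry. In both cases it follows that $B_t\le\kappa e^R\int_0^tB_s\,ds$. Gronwall's lemma, applied path by path, gives $B\equiv0$.
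\end{proof}

\begin{lemma}\label{lem:cascade}
Let $B^*_t:=((t-1)^+)^\kappa$, and let $Y^*$ solve $dY^*=dB^*+\tanh(Y^*_-)\diamond d\xi^*$ with $Y^*_{0-}=0$. The law $\mu^*$ of $(Z,Y^*,\xi^*)$ is consistent. Moreover, $Y^*_T\ge2$ and $I(\mu^*_t)=((t-1)^+)^{\kappa-1}$.
\end{lemma}

\begin{proof}
Before the jump, $Y^*=B^*\le1$. At the jump,
\[
 \sinh Y^*_{1+U}=e^A\sinh(U^\kappa)\ge e^3>\sinh2 .
\]
Hence $\varphi(Y^*_t)=\1_{\{t\ge1+U\}}$, and so $I(\mu^*_t)=((t-1)^+)^{\alpha/q}=((t-1)^+)^{\kappa-1}$. Since $\psi(\mu^*_t)=0$, the flow $\mu^*$ generates $B=B^*$ in \eqref{eq:ex}.
\end{proof}

\subsubsection{The rewards}

Let $\chi:\R\to[0,1]$ be smooth, zero on $(-\infty,0]$, positive on $(0,\infty)$ and equal to one on $[\frac12,\infty)$. We set
\[
 \ell(t,z,\xi):=\chi\big(1+u(z)-t\big)\tanh^2(\xi)+\chi\big(t-1-u(z)\big)\tanh^2\big(\xi-a(z)\big).
\]
This function is smooth, takes values in $[0,1]$ and is $1$-Lipschitz in $\xi$. It vanishes along $(t,Z_t,\xi^*_t)$. Conversely, since controls are non-decreasing and right-continuous,
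\begin{equation}\label{eq:track}
 \ell(t,Z_t,\xi_t)=0\ \text{ for a.e.\ }t\in(1,2)\quad\text{and}\quad\xi_T=A\qquad\Longrightarrow\qquad\xi=\xi^*.
\end{equation}
We take $c=0$ and define the two games by
\begin{align*}
 &\text{first game:}&&\eta=0,&&f=-I(m)\,\ell,&&g=I(m)-\big(\xi-I(m)a(z)\big)^p,\\
 &\text{second game:}&&\eta=1,&&f=-\ell,&&g=-\big(\xi-a_m(z)\big)^p,
\end{align*}
where
\[
 a_m(z):=\big(1-\chi(I(m))\big)\frac{a(z)}{1+I(m)a(z)} .
\]
The Gaussian tail estimate gives $a(z)\le C(1+\arsinh^2z)$, so $a(z)^p=o(z^2)$ as $|z|\to\infty$. For $0\le a'\le a$ we have $2^{1-p}|\xi|^p-a^p\le(\xi-a')^p\le2^{p-1}(|\xi|^p+a^p)$. Therefore both games satisfy Assumption~\ref{C}. For $q=1$ the coefficients are smooth functions of $(t,x,\xi)$, $\int\varphi(y)\,dm$ and $\int z\,dm$.

\begin{proof}[Proof of Theorem~\ref{thm:neg}(i)]
By Lemma~\ref{lem:cascade}, $I(\mu^*_t)>0$ for $t>1$ and $I(\mu^*_T)=1$. Against $\mu^*$ the payoff is therefore at most $1$, and by \eqref{eq:track} it equals $1$ if and only if $\xi=\xi^*$. So $\mu^*$ is a strict equilibrium.

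In every profile $Y^i\equiv0$ by Lemma~\ref{lem:zero}(ii). Hence $I(\mu^N_t)=0$ for all $t$, and the payoff of player $i$ is $-(\xi^i_T)^p$. Since $Y^*_T\ge2$, we also have $\cW_2(\mu^N_T,\mu^*_T)\ge2$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:zero}(i), $\mu^*$ is not a limit of consistent laws with bounded controls. In particular, it is not a limit of exact or approximate bounded velocity equilibria, a possibility left open in the introduction of \cite{DH}. The first game also has a gap in its cooperative version. The supremum of $J(\mu,\mu)$ over all consistent laws is $1$, whereas the optimal reward is $0$ under any velocity bound and for any finite number of agents.
\end{remark}

In the second game the roles are reversed. The continuum stays at $Y=0$, while the sampling error in $\psi(\mu^N)$ sets off the cascade in a finite population.

\begin{proof}[Proof of Theorem~\ref{thm:neg}(ii)]
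\textbf{Step 1. \emph{The equilibrium is unique.}} The law $\mu^0$ of $(Z,0,\xi^*)$ is consistent. Against any flow with $I(m_T)=0$ the payoff is at most $0$, with equality if and only if $\xi=\xi^*$. So $\mu^0$ is a strict equilibrium.

Let $\mu$ be any equilibrium, and suppose that $I(\mu_T)>0$. Set $R:=1+1/I(\mu_T)$, so that $a_{\mu_T}\le R-1$. The payoff does not depend on the player's own $Y$. Replacing $\xi$ by $\xi\wedge R$ raises the terminal reward by at least $p(\xi_T-R)^+$ and lowers the running reward by at most $2(\xi_T-R)^+$. Optimality forces $\xi_T\le R$ a.s. Lemma~\ref{lem:zero}(i) then gives $I(\mu_T)=0$, a contradiction.

Thus $I(\mu_T)=0$ and $\xi=\xi^*$. Since $Y$ and $\varphi$ are non-decreasing, $I(\mu_t)=0$ for all $t$. Hence $B\equiv0$ and $\mu=\mu^0$.

\textbf{Step 2. \emph{A likely event.}} Let $U^j$ and $A^j$ be the variables of player $j$. Fix $\theta\in(1-1/\kappa,1)$, and set
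\[
 v_N:=N^{-\theta/\alpha},\qquad F_N(v):=\frac1N\#\{j\ge2:U^j\le v\},\qquad\bar Z:=\frac1N\sum_{j=1}^NZ^j_1 .
\]
Let $\Omega_N$ be the event that
\[
 \tfrac12|\tanh\bar Z|^{2/q}\ge v_N^\kappa\qquad\text{and}\qquad F_N(v)\ge\tfrac14v^\alpha\quad\text{for all }v\in[v_N,1].
\]
It depends only on the Brownian motions. We claim that $\P(\Omega_N)\to1$. By the central limit theorem, $N^{1/q}|\tanh\bar Z|^{2/q}$ converges in law to an a.s.\ positive variable. The choice of $\theta$ gives $v_N^\kappa=o(N^{-1/q})$, which settles the first condition.

For the second condition it is enough, by monotonicity, that $F_N(v)\ge v^\alpha/2$ at those points $v\le1$ for which $v^\alpha=2^nN^{-\theta}$ with an integer $n\ge0$. For $N\ge4$, Chebyshev's inequality bounds the probability of failure at such a point by $16/(Nv^\alpha)$. The sum of these bounds is at most $32N^{\theta-1}$, which tends to zero.

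\textbf{Step 3. \emph{The cascade.}} Let the players $j\ge2$ use the control $\xi^*$, and let player $1$ use any control. We claim that on $\Omega_N$ every player $j\ge2$ has $Y^j\ge2$ after her jump. We argue by induction over the jump times, which are a.s.\ distinct.

The $Z$-components are constant on $[\frac12,1]$, so $B_1\ge v_N^\kappa$. Suppose that the claim holds for the players who jump before player $j$. Then $I(\mu^N_{1+v})\ge F_N(v)^{1/q}\ge v^{\kappa-1}/4$ for $v\in[v_N,U^j)$. It follows that
\[
 B_{1+U^j}\ge v_N^\kappa+\tfrac14\big((U^j)^\kappa-v_N^\kappa\big)^+\ge\tfrac14(U^j)^\kappa .
\]
Before her jump $Y^j=B$. After it, $\sinh Y^j\ge e^{A^j}(U^j)^\kappa/4=e^3/4>\sinh2$. This proves the claim.

On $\Omega_N$, and for $N\ge2$, we conclude that $\cW_2(\mu^N_T,\mu^0_T)\ge1$ and $I(\mu^N_T)\ge\frac12$. The latter gives $a_{\mu^N_T}=0$. If player $1$ uses $\xi^*$, then her payoff is at most $-3^p$ on $\Omega_N$ and at most $0$ elsewhere. If she uses the zero control, then it is at least $-2$ on $\Omega_N$ and at least $-2-(A^1)^p$ elsewhere. Her gain from this deviation is at least $3^p-2-o(1)$.
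\end{proof}

\subsection{The elliptic case}\label{sec:ell}

With elliptic noise there is no invariant set such as $\{y=0\}$, so we need another mechanism. In equilibrium, the players make a large jump when they reach a moving barrier on which the impact vanishes. Any discrepancy between the population and the equilibrium creates a drift away from the barrier, so that too few players reach it. The others cannot stand in for them, because a large jump made slightly off the barrier is amplified and becomes visible in the state. The resulting deficit increases the discrepancy.

\subsubsection{The game}

Let $\varsigma(z):=1+\log(1+e^z)$, and let $\Theta$ solve $\Theta'=\varsigma(\Theta)$ with $\Theta(0)=0$. Since $\varsigma(z)\ge1+z^+$ and $0<\varsigma'<1$, the function $\Theta$ is an increasing convex bijection of $\R$ with $\Theta'\ge1$, and
\begin{equation}\label{eq:Theta}
 1+\Theta(v)\ge e^v,\qquad\Theta'(v)\le2e^v\qquad\text{for }v\ge0 .
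\end{equation}
For a constant $R\ge1$ to be chosen later, and for $t\in(1,2]$, we set
\[
 h(t):=\frac1{t-1},\qquad\bar z(t):=\Theta(h(t)),\qquad A(t):=R\,h(t)^4 .
\]
For $t\le1$ all three functions equal $+\infty$. We write the Brownian motion as $(W,W',W'')$ and define
\[
 X^*:=(\Theta(W),W',W''),\qquad\tau:=\inf\{t:W_t\ge h(t)\},\qquad\xi^*_t:=A(\tau)\1_{\{\tau\le t\}}.
\]
Let $\mu^*$ be the law of $(X^*,\xi^*)$. Since $\P(\tau\le t)\le2e^{-h(t)^2/4}$, the variable $\xi^*_T$ has all polynomial moments. The time $\tau$ has no atoms in $[0,2]$, so $t\mapsto\mu^*_t$ is continuous for $\cW_2$.

The state is $x=(z,y,y')$. With $\gamma_0(t,z):=(\bar z(t)-z)^+\wedge1$, the dynamics are
\begin{equation}\label{eq:ell}
\begin{aligned}
 dZ_t&=\big(\tfrac12\varsigma\varsigma'(Z_t)-\cW_2(m_t,\mu^*_t)\big)\,dt+\varsigma(Z_t)\,dW_t-\gamma_0(t,Z_{t-})\diamond d\xi_t,\\
 dY_t&=dW'_t+\gamma_0(t,Z_{t-})\diamond d\xi_t,\qquad\qquad dY'_t=dW''_t .
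\end{aligned}
\end{equation}
The functions $\varsigma$ and $\varsigma\varsigma'$ are Lipschitz continuous, and each component of the impact has a constant sign. So Assumption~\ref{A} holds, and $\sigma\sigma^\top\ge\mathrm{Id}$.

By \eqref{eq:Theta} there is a constant $C_*$ with $4A(t)^3\le C_*(1+\bar z(t))$ on $(1,2]$. We define
\begin{gather*}
 g:=-\xi^4,\qquad f:=-\min\big\{1,\ |\xi|+(z-\bar z(t))^+,\ (A(t)-\xi)^+\big\},\\
 c:=c_1-\min\big\{4|\xi|^3,\ C_*(1+|z|)\big\},\qquad c_1:=\min\big\{1,\ |z-\bar z(t)|+(\xi-A(t))^+\big\}.
\end{gather*}
These functions satisfy Assumption~\ref{C} with $p=4$. Below, integrals against $\diamond\,d\xi$ are taken along the path whose jumps have been filled in by \eqref{eq:ode}. They obey the ordinary chain rule. Since $l=1$, the cost of a control is $\int c\diamond d\xi$.

\begin{lemma}
The law $\mu^*$ is a strict equilibrium.
\end{lemma}

\begin{proof}
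As $\gamma_0(\tau,\Theta(W_\tau))=0$, the jump of $\xi^*$ does not move the state. By It\^o's formula, $\mu^*$ is consistent. Since $\xi_T^4=\int4\xi^3\diamond d\xi$, every control satisfies
\[
 \Pi\le\int_0^Tf\,dt-\int c_1\diamond d\xi\le0 .
\]
The control $\xi^*$ has payoff $0$, by the choice of $C_*$ and because $A$ is decreasing. So $\mu^*$ is an equilibrium.

Now let $\xi$ be any control with payoff $0$ against $\mu^*$. Then $\int c_1\diamond d\xi=0$, so the control acts only while $Z=\bar z(t)$ and $\xi\le A(t)$. It therefore does not move the state, it vanishes before $\tau$, and it never exceeds $A(\tau)$. On $\{\tau<T\}$ the strong Markov property shows that $W>h$ on open intervals accumulating at $\tau$. On these intervals $f=0$ requires $\xi_t\ge A(t)$. By right-continuity $\xi_\tau\ge A(\tau)$. Hence $\xi=\xi^*$.
\end{proof}

\subsubsection{The deficit at the barrier}

For $\varepsilon\in(0,\frac12]$ and $t\in(1,2]$ we set
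\[
 \beta(t):=\varepsilon e^{-h(t)^3},\qquad\underline\rho(t):=6e^{h(t)}\beta'(t)=18\varepsilon\,h(t)^4e^{h(t)-h(t)^3},\qquad\eta_t:=e^{-A(t)/2}.
\]
We compare the masses of the two sets
\[
 S_t:=\big\{\xi\ge A(t),\ y\le\tfrac14A(t)-2\big\},\qquad S'_t:=\big\{\xi>A(t)-1,\ y<\tfrac14A(t)-1\big\}.
\]
Every point outside $S'_t$ has distance at least one from $S_t$. To each player we attach the events
\[
 H_t:=\big\{W_s-\beta(s)>h(s)-\eta_t\text{ for some }s\in(1,t]\big\},\qquad E_t:=H_t\cup\Big\{\min_{[0,2]}W'<-\tfrac14A(t)\Big\}.
\]
They depend only on her Brownian motion, and they increase with $t$. The first lemma shows that, if the drift is strong enough, no control can take a player into $S'_t$ unless $E_t$ occurs.

\begin{lemma}\label{lem:cheat}
Consider \eqref{eq:ell} with any flow and any control, set $\rho_s:=\cW_2(m_s,\mu^*_s)$, and discard a null set. For every $t\in(1,2]$, if $\rho\ge\underline\rho$ on $(1,t)$ and $(X_t,\xi_t)\in S'_t$, then $E_t$ occurs.
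\end{lemma}

\begin{proof}
By It\^o's formula, $G:=\Theta^{-1}(Z)$ satisfies
\[
 G_s=W_s-\int_0^s\frac{\rho_r}{\varsigma(Z_r)}\,dr-\Gamma_s,\qquad\Gamma_s:=\int_{[0,s]}\frac{\gamma_0}{\varsigma(Z)}\diamond d\xi\ge0 .
\]
Suppose that $H_t$ fails. On $(1,t]$ we then have $G\le W\le h+1$. By \eqref{eq:Theta}, $\varsigma(Z)=\Theta'(G)\le6e^h$, and so $\rho/\varsigma(Z)\ge\beta'$ on $(1,t)$. Therefore
\[
 G_s\le W_s-\beta(s)-\Gamma_s\le h(s)-\eta_t-\Gamma_s,\qquad s\in(1,t],
\]
and the same bound holds during the jumps. By the convexity of $\Theta$,
\[
 \bar z(s)-Z\ge\varsigma(Z)\big(h(s)-G\big)\ge\varsigma(Z)(\eta_t+\Gamma).
\]
At any moment up to time $t$ at which $\gamma_0<1$, we have $s>1$ and $\gamma_0=\bar z(s)-Z$. At such a moment,
\[
 \eta_t+\Gamma\le\frac{\gamma_0}{\varsigma(Z)}<1,\qquad d\log(\eta_t+\Gamma)\ge d\xi .
\]
The process $\log(\eta_t+\Gamma)$ is non-decreasing and starts from $-A(t)/2$. Hence the amount of control exerted while $\gamma_0<1$ is at most $A(t)/2$. It follows that
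\[
 Y_t-W'_t=\int_{[0,t]}\gamma_0\diamond d\xi\ge\xi_t-\tfrac12A(t)>\tfrac12A(t)-1 .
\]
Since $Y_t<\frac14A(t)-1$, we obtain $W'_t<-\frac14A(t)$.
\end{proof}

The second lemma shows that the event $E_t$ is too rare to supply the equilibrium mass of $S_t$.

\begin{lemma}\label{lem:deficit}
There is an absolute constant $c_0>0$ with the following property. For every $\varepsilon\in(0,\frac12]$ the constant $R$ can be chosen such that
\[
 \mu^*_t(S_t)-\P(E_t)\ge c_0\,\varepsilon\,e^{-\frac76h(t)^3}\qquad\text{for all }t\in(1,2].
\]
\end{lemma}

\begin{proof}
Fix $t$, and let
\[
 M:=\sup_{1<s\le t}\big(W_s-W_1-h(s)\big),\qquad M^\beta:=\sup_{1<s\le t}\big(W_s-W_1-h(s)-\beta(s)\big)\le M .
\]
Both variables are independent of the standard normal variable $W_1$. Hence
\[
 \P(\tau\le t)=\E\,\Phi(M),\qquad\P(H_t)=\E\,\Phi(M^\beta+\eta_t)\le\E\,\Phi(M^\beta)+\eta_t .
\]
Consider the event $\{\sup_{1\le s\le2}|W_s-W_1|\le\frac14\}$, which has a fixed positive probability. On this event $|M+h(t)|\le\frac14$. The times $s$ with $h(s)\ge h(t)+1$ contribute at most $M-\frac12$ to $M^\beta$. At all other times, $\beta(s)\ge\beta_0:=\varepsilon e^{-(h(t)+1)^3}$. Since $\beta_0\le\frac12$, we get $M^\beta\le M-\beta_0$, and so $\Phi(M)-\Phi(M^\beta)\ge\beta_0\Phi'(h(t)+1)$ on this event. Consequently, for an absolute constant $c_0>0$,
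\[
 \P(\tau\le t)-\P(H_t)\ge2c_0\,\varepsilon\,e^{-\frac76h(t)^3}-\eta_t .
\]
Next, $\mu^*_t(S_t)\ge\P(\tau\le t)-\P(W'_t>\frac14A(t)-2)$. By Gaussian tail bounds there is an absolute constant $C$ such that
\[
 \eta_t+\P\big(W'_t>\tfrac14A(t)-2\big)+\P\Big(\min_{[0,2]}W'<-\tfrac14A(t)\Big)\le Ce^{-Rh(t)^4/2}.
\]
As $h\ge1$, for large $R$ the right-hand side is at most $c_0\varepsilon e^{-\frac76h(t)^3}$ for all $t\in(1,2]$.
\end{proof}

A drift of order $\varepsilon$ thus creates a deficit of order $\varepsilon$, and hence a Wasserstein distance of order $\sqrt\varepsilon$. The fact that $\mu^N_t$ has only $N$ atoms is enough to start this feedback.

\begin{proof}[Proof of Theorem~\ref{thm:ell}]
We choose $\varepsilon$ so small that
\begin{equation}\label{eq:eps}
 \underline\rho(t)<\min\Big\{1,\ (c_0\varepsilon/2)^{3/4}e^{-\frac78h(t)^3}\Big\}\qquad\text{for all }t\in(1,2].
\end{equation}
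This is possible because $h^4e^{h-h^3/8}$ is bounded for $h\ge1$. We then choose $R$ as in Lemma~\ref{lem:deficit}. Consider any $N$-player profile, and let $\rho_t:=\cW_2(\mu^N_t,\mu^*_t)$.

\textbf{Step 1. \emph{The discreteness error dominates the sampling error.}} For $t\in[1,2]$ the density of $X^*_t$ on $\R^3$ is bounded by one. Any $N$ balls of radius $(9N)^{-1/3}$ therefore carry mass at most $\frac12$. This implies that
\begin{equation}\label{eq:seed}
 \rho_t\ge\tfrac13N^{-1/3}\qquad\text{for all }t\in[1,2].
\end{equation}
Let $E^i_t$ be the events of player $i$, and let
\[
 \Delta_N:=\sup_{1<t\le2}\Big|\frac1N\sum_{i=1}^N\1_{E^i_t}-\P(E_t)\Big| .
\]
The events increase with $t$ and are defined by strict inequalities between continuous functions of $t$. So $E^i_t=\{T_i<t\}$ for independent, identically distributed times $T_i$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} gives $\P(\Delta_N>v)\le2e^{-2Nv^2}$. Since $\frac49<\frac12$, the probability of the event
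\[
 \Omega_N:=\big\{\Delta_N\le(\tfrac13N^{-1/3})^{4/3}\big\}
\]
tends to one. This probability does not depend on the profile. On $\Omega_N$ we have $\Delta_N\le\rho_t^{4/3}$ for all $t\in[1,2]$.

\textbf{Step 2. \emph{The distance never falls below $\underline\rho$.}} We work on $\Omega_N$. Suppose that $\rho_t<\underline\rho(t)$ for some $t\in(1,2]$, and let $\theta$ be the infimum of these times. Since $\underline\rho(1+)=0$, \eqref{eq:seed} gives $\theta>1$. Moreover, $\rho\ge\underline\rho$ on $(1,\theta)$, and right-continuity gives $\rho_\theta\le\underline\rho(\theta)<1$.

By Lemma~\ref{lem:cheat}, $\mu^N_\theta(S'_\theta)\le\P(E_t)|_{t=\theta}+\Delta_N$. Every coupling of $\mu^*_\theta$ and $\mu^N_\theta$ moves a mass of at least $\mu^*_\theta(S_\theta)-\mu^N_\theta(S'_\theta)$ over a distance of at least one. Lemma~\ref{lem:deficit} therefore yields
\[
 c_0\,\varepsilon\,e^{-\frac76h(\theta)^3}\le\rho_\theta^2+\Delta_N\le2\rho_\theta^{4/3}\le2\underline\rho(\theta)^{4/3},
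\]
which contradicts \eqref{eq:eps}. Thus $\rho_T\ge\underline\rho(2)=18\varepsilon$ on $\Omega_N$, and the theorem holds with $\delta=18\varepsilon$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under the assumptions of \cite{DH}, some equilibrium of the MFG is always a limit of approximate Nash equilibria, but other equilibria may be out of reach for every finite population. In the class $(q,L)$ with $L>0$, an exponential moment of the total control excludes this exactly when its order is at least $qL$.

Some questions remain open. The examples that attain the threshold have degenerate noise. In the elliptic example the control has no exponential moment, and the drift is built from the distance $\cW_2$ itself. We have not determined the critical order within the class of elliptic games, nor have we treated elliptic games with $q<2$ beyond Theorem~\ref{thm:pos}. Finally, we considered only approximate equilibria of the $N$-player games, and we obtained no rates of convergence.

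\appendix

\section{Proof of Lemma~\ref{lem:reward}}\label{app}

We write $\Pi^N:=\Pi(m^N,X^N,\xi^N)$, $\bar\Pi^N:=\Pi(\mu,\bar X^N,\xi^N)$ and $d_N:=\sup_t|X^N_t-\bar X^N_t|$. By \eqref{eq:mom}, the variables
\[
 Q_N:=1+\sup_t\big(|m^N_t|_2^2+|X^N_t|^2+|\bar X^N_t|^2\big)+|\xi^N_T|^2
\]
are bounded in $L^{p/2}$, and hence uniformly integrable. By Assumption~\ref{C},
\begin{equation}\label{eq:Q}
 -C\big(Q_N+|\xi^N_T|^p\big)\le\Pi^N,\ \bar\Pi^N\le CQ_N .
\end{equation}

\textbf{Step 1. \emph{The states.}} Let $\rho$ and $D$ be as in Lemma~\ref{lem:ito}. Since $\cW_q\le\cW_2$, uniform integrability gives $\E\int_0^T\rho_t^2\,dt\to0$. Lemma~\ref{lem:ito} with $n=2$ and Gronwall's lemma show that $\E D_\tau^2\le C\,\E\int_0^T\rho_t^2\,dt$ for every stopping time $\tau\le T$. Applying this to the first time at which $D$ exceeds a given level, we see that $\sup_tD_t\to0$ in probability. The variables $e^{L\|\xi^N_T\|}$ are tight, so $d_N\to0$ in probability. As $d_N^2\le2Q_N$, part (i) follows.

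\textbf{Step 2. \emph{The payoffs.}} We show that $\Pi^N-\bar\Pi^N\to0$ in probability. The states and controls are tight, and $f$ and $g$ are continuous. So the difference of the terminal rewards tends to zero in probability, and so does the difference of the values of $f$ at almost every time. The latter difference is bounded by $CQ_N$, so its integral tends to zero in $L^1$.

For the costs we fix $R$ and work on the event $\{Q_N+\|\xi^N_T\|\le R\}$. Consider two solutions of \eqref{eq:ode} that start from $X^N_{t-}$ and $\bar X^N_{t-}$ and are driven by the same path from $\xi^N_{t-}$ to $\xi^N_t$. They stay in a compact set that depends only on $R$, and within distance $e^{LR}d_N$ of each other. Let $\omega_R$ be the modulus of continuity of $c$ on the corresponding compact set. Then the two minimal jump costs differ by at most $\omega_R(e^{LR}d_N)\|\xi^N_t-\xi^N_{t-}\|$. The same bound holds for the continuous parts, so the total costs differ by at most $R\,\omega_R(e^{LR}d_N)$. Letting first $N$ and then $R$ tend to infinity proves the convergence in probability. Part (ii) now follows from \eqref{eq:Q}.

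\textbf{Step 3. \emph{Truncation.}} We pass to a subsequence along which the upper limit in (iii) is attained and $|\xi^N_T|$ converges in law to a variable $\Xi$. By Fatou's lemma, $\E\,\Xi^p<\infty$. Fix $R$, and let $B_N:=\{|\xi^N_T|<R\}$. Then $\limsup_N\P(B_N^c)\le\P(\Xi\ge R)$.

Let $\bar\Pi^{N,R}$ be the payoff against $\mu$ of the componentwise truncation $\xi^N\wedge R$. We have $\E\,\bar\Pi^{N,R}\le V(\mu)$, and $\bar\Pi^{N,R}=\bar\Pi^N$ on $B_N$ by pathwise uniqueness. By \eqref{eq:mom}, $\bar\Pi^{N,R}\ge-C(Q_{N,R}+R^p)$ for variables $Q_{N,R}$ that are bounded in $L^{p/2}$ uniformly in $N$ and $R$. Step~2 and \eqref{eq:Q} show that $(\Pi^N-\bar\Pi^N)\1_{B_N}\to0$ in $L^1$. Using H\"older's inequality on $B_N^c$, we arrive at
\[
 \limsup_N\E\,\Pi^N\le V(\mu)+C\,\P(\Xi\ge R)^{1-2/p}+CR^p\,\P(\Xi\ge R),
\]
where $C$ does not depend on $R$. The last two terms vanish as $R\to\infty$. This proves (iii).\qed

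\end{document}
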